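# The Optimal Temperature of Exact Softmax Attention for In-Context Learning under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Changing the attention temperature at test time can help a pretrained Transformer learn in context under distribution shift. For linear regression prompts, Demir and Doğan (2025) found the generalization error and the optimal temperature after replacing softmax by its first-order Taylor expansion. We solve both problems for exact softmax. With the query masked from the keys, we give the error with vanishing relative error, uniformly over all temperatures. We then prove that every optimal temperature is asymptotic to the unique root of an explicit scalar equation. This equation is the linearized formula with the context length $n$ replaced by an effective length, which falls from $n$ to $\pi^2/3$ as attention sharpens. The results cover anisotropic Gaussian shifts, arbitrary noise levels and all subexponential context lengths. When the query also attends to itself, at the weight scale of Demir and Doğan, the optimal temperature is asymptotic to the mean self-score divided by $\log n$.

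## 1. Introduction

A pretrained Transformer can fit a new task from examples in its prompt, an ability known as in-context learning (ICL) (Brown et al., 2020). Its accuracy can drop when the test prompts follow a different distribution from the training prompts (Zhang et al., 2024). An inexpensive response is to keep the weights fixed and adjust the temperature $\tau$ in

$$
Z+VZ\cdot\operatorname{softmax}\!\big((KZ)^\top QZ/\tau\big).\tag{1}
$$

Demir and Doğan (2025, Theorems 4.2 and 4.3) analyzed this adjustment with softmax linearized at the origin. To leading order, their optimal temperature is

$$
\tau_{\rm lin}=\tau_\infty(1+D/n),\tag{2}
$$

where $n$ is the number of examples and $\tau_\infty,D$ are explicit trace ratios. For (1) itself they proposed a heuristic. Linearization is justified only for small scores, and the scores at the optimum need not be small.

**This work —** We keep the exact softmax and optimize over every $\tau>0$. In some regimes the temperature changes only a lower-order part of the error, so an approximation of the error cannot locate the minimizer. We therefore determine the sign of the exact derivative.

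**Contributions —**

1. We give an exact error identity and an approximation that is uniform from flat attention to hardmax (Theorem 4.2).
2. We determine the optimal temperature up to a factor $1+o(1)$ in every phase of attention, including the transition points (Theorem 4.3).
3. We find the optimum when the query is also a key (Theorem 4.4).
4. We characterize when (2) is valid for contexts of length $O(D)$. For longer contexts, we show that using (2) can cost a polynomial factor in error (Corollaries 4.5 and 4.6).

**Notation —** We write $\|\cdot\|$ for the Euclidean or spectral norm, $f\sim g$ for $f/g\to1$, and $f\asymp g$ for equality up to constant factors. The positive constants $c,C$ depend only on the constants in the assumptions. All other parameters may vary with the dimension $d$. The trigamma function is $\psi'(s)=\sum_{j\ge0}(s+j)^{-2}$.

## 2. Related work

**Theory of in-context learning —** Zhang et al. (2024) studied linear attention under distribution shift. The data model, parametrization and question considered here come from Demir and Doğan (2025).

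**Linear vs. softmax attention —** The closest results for exact softmax are those of Chen et al. (2024) and He et al. (2025). For isotropic inputs and diffuse attention, they approximate the loss using a variance factor $e^{t^2}/n$, where $t$ is the standard deviation of the scaled scores. Chen et al. also optimize over the weights when $n\asymp d$. Formally differentiating their approximation gives the isotropic case of our equation (7), and our use of Gaussian integration by parts follows their work. With the weights frozen, however, the best temperature can lie outside the diffuse phase. Boursier and Boyer (2025) treat anisotropic inputs in the large-prompt limit, with constants that depend on the dimension and the weights.

**Attention temperature —** Collins et al. (2024) bound the optimal attention window in terms of smoothness and noise. Giorlandino and Goldt (2025), Chen et al. (2025), and Hayase and Karakida (2026) identify the scales, such as $\sqrt{\log n}$ and $\log n$, at which attention condenses. Our object is the minimizer of the prediction error, including its leading constant.

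**The random energy model —** Softmax of independent Gaussian scores is the Gibbs measure of Derrida's (1981) random energy model. Zavatone-Veth and Pehlevan (2024) use this connection for kernel smoothing with exponentially many samples. The freezing transition, the limiting participation ratio and the Laplace-transform method are classical. The exponents and the trigamma function below can be anticipated from the finite-size expansions of Derrida (1981) and Derrida and Mottishaw (2015). We prove the derivative estimates that we need, uniformly through the transition and down to zero temperature.

## 3. Setting

### 3.1. Linear regression prompts

A test prompt has $n$ labelled examples and a query $x$, so the sequence length is $l=n+1$. The data are

$$
x_1,\dots,x_n,x\sim\mathcal N(\mu,\Sigma),\qquad w\sim\mathcal N(\mu_w,\Sigma_w),\qquad y_i=w^\top x_i+\epsilon_i,\qquad y=w^\top x+\epsilon .
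$$

The noises are $\mathcal N(0,\sigma^2)$. The inputs, task vector and noises are independent. The pretraining distribution enters only through the weights.

**Assumption 3.1 (Test distribution).** The means satisfy $\|\mu\|,\|\mu_w\|\le C$. The eigenvalues of $\Sigma$ and $\Sigma_w$ lie in $[c,C]$.

**Assumption 3.2 (High dimensions).** We have $n,d\to\infty$ with $\log n=o(d)$.

### 3.2. Exact softmax attention

Let $Z$ have columns $(x_i,y_i)$ and $(x,0)$. Write $M$ for the upper-left $d\times d$ block of $K^\top Q$, and $(u^\top,v)$ for the last row of $V$. These are $M_{11}$, $v_{21}$ and $v_{22}$ in Demir and Doğan's notation. Like them, we set the lower-left block of $K^\top Q$ to zero.

In our main model the query attends to the labelled examples only, as in Chen et al. (2024) and He et al. (2025):

$$
\hat y=\sum_{i=1}^np_i\,(u^\top x_i+vy_i),\qquad p_i=\frac{e^{x_i^\top Mx/\tau}}{\sum_{j\le n}e^{x_j^\top Mx/\tau}}.\tag{3}
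$$

Section 4.3 restores the query as a key.

### 3.3. Generalization error

The generalization error is $\mathcal G(\tau)=\mathbb E(y-\hat y)^2$. Predicting zero has error $\mathcal G_0=\mathbb Ey^2$. Put $\theta=u+vw$ and

$$
A=\mathbb Exx^\top,\qquad\Theta=\mathbb E\theta\theta^\top,\qquad\Xi=\mathbb Ew\theta^\top,
$$
$$
\nu^2=\operatorname{Tr}(\Theta\Sigma)+v^2\sigma^2,\qquad c_0=\mathbb E(w^\top x-\theta^\top\mu)^2 .
$$

We use four functions of the query, with $r\ge0$.

| Function of $x$ | Its mean |
|---|---|
| $r^2=x^\top M^\top\Sigma Mx$ | $\bar r^2=\operatorname{Tr}(AM^\top\Sigma M)$ |
| $a=x^\top M^\top\Sigma\Theta\Sigma Mx$ | $\bar a=\operatorname{Tr}(AM^\top\Sigma\Theta\Sigma M)$ |
| $b=(x^\top\Xi-\mu^\top\Theta)\Sigma Mx$ | $\bar b=\operatorname{Tr}(A\Xi\Sigma M)-\mu^\top\Theta\Sigma M\mu$ |
| $m=(x-\mu)^\top Mx$ | $\bar m=\operatorname{Tr}(M\Sigma)$ |

Finally, let

$$
\tau_\infty=\bar a/\bar b,\qquad D=\nu^2\bar r^2/\bar a,\qquad L=\sqrt{2\log n}.
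$$

## 4. Theoretical results

We first compute the error and then minimize it. We then compare the answer with (2) and describe its dependence on the shift.

### 4.1. In-context learning performance

**Assumption 4.1 (Weights).** We have $M\neq0$, $v\ne0$, and

$$
\|u\|\le C|v|,\qquad|v|\,\|\mu\|\le C\sqrt d,\qquad\bar b\ge c\,d\,|v|\,\|M\|.
$$

The last condition is a quantitative form of the positivity condition in Demir and Doğan's Theorem 4.3. Given the other conditions, it holds whenever $v>0$, $M\succeq0$ and $\operatorname{Tr}M\ge cd\|M\|$, because $\bar b=v\operatorname{Tr}(\Sigma\Sigma_w\Sigma M)+O(v\sqrt d\|M\|)$. This includes their pretrained weights for well-conditioned training data with bounded noise. In general, $M$ need not be symmetric or commute with the covariances, and its scale is unrestricted.

For independent standard normal variables $g_1,\dots,g_n$ and $t\ge0$, define

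$$
p_i=\frac{e^{tg_i}}{\sum_je^{tg_j}},\quad H=\sum_ip_ig_i,\quad h(t)=\mathbb EH,\quad J(t)=\mathbb EH^2,\quad Q(t)=\mathbb E\sum_ip_i^2 .
$$

From here on, $Q$ denotes this function. Also define the continuous exponent

$$
\kappa(\alpha)=\begin{cases}1-2\alpha^2,&0\le\alpha\le1/\sqrt3,\\ (1-\alpha^2)^2/(4\alpha^2),&1/\sqrt3\le\alpha\le1,\\ 0,&1\le\alpha\le\infty.\end{cases}
$$

**Theorem 4.2 (Generalization error of exact softmax).** *Let $t=r/\tau$, $q=\mathbb E_xQ(t)$ and $\gamma=(1-q)/\tau$.*

*(i) For all $d$, $n\ge2$, $\tau>0$, $\Sigma\succ0$ and all weights with $M\ne0$,*

$$
\mathcal G(\tau)=\sigma^2+c_0+\mathbb E_x\Big[\frac a{r^2}\big(J(t)-Q(t)\big)-\frac{2b}{r}h(t)+\nu^2Q(t)\Big].\tag{4}
$$

*(ii) Under Assumptions 3.1, 3.2 and 4.1, uniformly in $\tau>0$,*

$$
\mathcal G(\tau)-\sigma^2=\Big(1+O\big(\sqrt{\log n/d}\big)\Big)\big(\bar a\gamma^2-2\bar b\gamma+c_0+\nu^2q\big).\tag{5}
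$$

*(iii) Under the same assumptions, suppose $\bar r/(\tau L)\to\alpha\in[0,\infty]$. Then $q=n^{-\kappa(\alpha)+o(1)}$. Moreover:*

- *If $\alpha<1$, then $q\sim n\,\mathbb E_{x,g}(1+ne^{t^2/2-tg})^{-2}$, where $g$ is an independent standard normal variable.*
- *If $\alpha<1/\sqrt3$ and $\log n=o(\sqrt d)$, then $q\sim e^{\bar r^2/\tau^2}/n$.*
- *If $\alpha\ge1$, then $q\to1-1/\alpha$.*

*Proof.* We regress each value on its score and bound the fluctuations of $H$. See Appendix D. ∎

Up to rank-one terms, the linearized error formula is (5) with $1/\tau$ in place of $\gamma$ and $\bar r^2/(l\tau^2)$ in place of $q$.

### 4.2. Optimal attention temperature

Define the *effective context length*

$$
N(t)=\begin{cases}\max\{n^{\kappa(t/L)},\ \log n\},&0\le t\le L,\\ \min\{2\psi'(1-L/t),\ \log n\},&t>L.\end{cases}
$$

For $n\ge27$ this function is continuous and nonincreasing, with $N(0)=n$ and $N(\infty)=\pi^2/3$. The cutoff $\log n$ serves only to join the two branches.

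**Theorem 4.3 (Optimal temperature of exact softmax).** *Suppose Assumptions 3.1, 3.2 and 4.1 hold. Let $\tau_*$ be the unique positive solution of*

$$
\boxed{\ \tau=\tau_\infty\Big(1+\frac{D}{N(\bar r/\tau)}\Big)\ }\tag{6}
$$

*For each $\varepsilon>0$ and all sufficiently large $d$, the error $\mathcal G$ is strictly decreasing on $(0,\tau_*/(1+\varepsilon)]$ and strictly increasing on $[(1+\varepsilon)\tau_*,\infty)$. In particular, a minimizer exists, and every minimizer satisfies $\tau_{\rm opt}\sim\tau_*$.*

*Proof.* Differentiating (4) shows that the role of the context length is played by $2th'(t)/Q'(t)$. We compare this ratio with $N$ at every $t>0$. See Appendices C and E. ∎

When $\bar r^2/\tau_*^2\le\frac23\log n$, equation (6) reads

$$
\tau=\tau_\infty\Big(1+\frac Dn\,e^{\bar r^2/\tau^2}\Big).\tag{7}
$$

Beyond this range, rare prompts containing one unusually large score govern the trade-off. For $\bar r/\tau_*>L$, a typical prompt places most of its attention on a few examples.

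### 4.3. Letting the query attend to itself

Let $\mathcal G_{\rm self}$ be the error of the unmasked model (1). This model adds to (3) a token with score $x^\top Mx/\tau$ and value $u^\top x$. We take the scale $|v|\le C/d$ assumed by Demir and Doğan.

**Theorem 4.4 (Optimal temperature without masking).** *Suppose Assumptions 3.1, 3.2 and 4.1 hold, with $|v|\le C/d$, $\sigma^2\le Cd$ and $\bar m\ge cd\|M\|$. For large $d$, the error $\mathcal G_{\rm self}$ has a minimizer. Every minimizer $\tau_{\rm self}$ satisfies*

$$
\tau_{\rm self}\sim\frac{\operatorname{Tr}(M\Sigma)}{\log n},\qquad\mathcal G_0-\mathcal G_{\rm self}(\tau_{\rm self})\sim\frac{2\bar b\log n}{\operatorname{Tr}(M\Sigma)}.
$$

*Proof.* Lowering the temperature helps until the query's own weight overtakes that of the whole context. See Appendix F. ∎

### 4.4. Comparison with the linearized temperature

Demir and Doğan's formula is (2) with $l$ in place of $n$, with $\Theta-uu^\top$ in place of $\Theta$, and without the second term of $\bar b$. By Lemma A.1 and its proof, these changes affect it by a factor $1+o(1)$.

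**Corollary 4.5.** *Under the assumptions of Theorem 4.3:*

1. *We always have $\tau_{\rm opt}\ge(1-o(1))\tau_{\rm lin}$.*
2. *If $n=O(D)$, then $\tau_{\rm opt}\sim\tau_{\rm lin}$ if and only if $\bar r/\tau_{\rm lin}\to0$.*
3. *If $|v|\le C/d$ and $\sigma\le C$, then $\tau_{\rm opt}\sim\frac3{\pi^2}D\tau_\infty$, whatever the context length.*

*Proof.* Part 1 follows from $N\le n$.

In part 2, $D/n$ is bounded below. Hence $\tau_*\sim\tau_{\rm lin}$ is equivalent to $N(\bar r/\tau_*)\sim n$, which is equivalent to $\bar r/\tau_*\to0$. Both implications follow, using $\tau_*\ge\tau_{\rm lin}$.

In part 3, Lemma A.1 gives $D\asymp d$ and $\tau_*\le\tau_\infty(1+D)\le C\|M\|$. Thus $\bar r/\tau_*\ge c\sqrt d\gg L$, so $N(\bar r/\tau_*)\to\pi^2/3$. ∎

### 4.5. Distribution shift and the moment-ratio rule

Take $\mu=\mu_w=u=0$, $\Sigma=s_xI$ and $\Sigma_w=s_wI$. Then (6) becomes

$$
\tau_*=v\,\frac{\bar r^2}{\bar m}\Big(1+\frac{d+\sigma^2/(s_xs_w)}{N(\bar r/\tau_*)}\Big).
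$$

Here $\bar r^2$ is the second moment of a cross-score and $\bar m$ is the mean self-score. Their ratio is the quantity in Demir and Doğan's heuristic, and the display supplies its proportionality factor. More noise raises $\tau_*$. Without noise, $\tau_*$ is proportional to the input variance $s_x$.

For $M=dI$, $v=1/d$ and bounded noise, the three models have different optima.

| Model | Optimal temperature, to leading order |
|---|---|
| Linearized softmax | $s_x(1+d/n)$ |
| Exact softmax, query masked | $3s_xd/\pi^2$ |
| Exact softmax, query unmasked | $s_xd^2/\log n$ |

At this small value scale, both exact models have $\mathbb E\hat y^2\to0$, so their gain over $\mathcal G_0$ is of lower order. At larger value scales, the temperature affects the leading order.

**Corollary 4.6.** *In this isotropic setting, let $M$ be a positive multiple of $I$, let $\sigma\le C$, and let $n=\lceil d^k\rceil$ for a fixed $k>1$. Define $\alpha_k\in(0,1)$ by $\kappa(\alpha_k)=1/k$. If $v=\sqrt d/(\eta L)$ for a fixed $\eta>\alpha_k$, then*

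$$
\frac{\mathcal G(\tau_{\rm opt})}{\mathcal G_0}\to\Big(1-\frac{\alpha_k}{\eta}\Big)^2,\qquad\frac{\mathcal G(\tau_{\rm lin})}{\mathcal G_0}=d^{\,1-k\kappa(\eta)+o(1)}\to\infty .
$$

*Proof.* Here $\bar r/\tau_\infty=\eta L$ and $D\sim d$. Equation (5) gives

$$
\mathcal G/\mathcal G_0=(1+o(1))\big[(1-\tau_\infty\gamma)^2+v^2q\big]+o(1).
$$

The number $t_*=\bar r/\tau_*$ solves $t(1+D/N(t))=\eta L$, whose left side is increasing. At $t=\alpha L$, the left side is asymptotic to $\alpha L$ if $\alpha<\alpha_k$, and is much larger than $L$ if $\alpha>\alpha_k$. So $t_*/L\to\alpha_k$.

At $\tau_{\rm opt}$ we therefore have $q\to0$ and $\tau_\infty\gamma\to\alpha_k/\eta$, which gives the lower bound. At $\tau=\bar r/(\alpha L)$ with $\alpha<\alpha_k$, we have $v^2q\to0$. Letting $\alpha\uparrow\alpha_k$ gives the matching upper bound.

At $\tau_{\rm lin}\sim\tau_\infty$, the first term in brackets is bounded, and $v^2q=d^{1-k\kappa(\eta)+o(1)}$ by Theorem 4.2(iii). ∎

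## 5. Conclusion

For exact softmax with a masked query, the optimal temperature has the same form as in the linearized theory once $n$ is replaced by $N(\bar r/\tau)$. The analysis concerns one head and Gaussian inputs. Its asymptotic parts require $\log n=o(d)$ and the quantitative conditions of Assumption 4.1, which the linearized theorems do not impose. The unmasked model is solved here only at the scale $|v|=O(1/d)$. We make no claim about deep models.

## Appendix A. Standard tools and concentration of the query

We use Gaussian integration by parts, $\mathbb E[g_if(g)]=\mathbb E\partial_if(g)$, and the bounds $\mathbb E\max_ig_i\le L$ and $\mathbb E\max_ig_i^2\le C\log n$. We also use the following facts.

- **(T1)** Let $z\sim\mathcal N(0,I_d)$, $\|S\|\le C/d$ and $\|s\|\le C/\sqrt d$. Then $f=z^\top Sz+s^\top z$ satisfies $\mathbb P(|f-\mathbb Ef|>\delta)\le Ce^{-cd\min(\delta,\delta^2)}$. This combines the Hanson–Wright inequality (Rudelson and Vershynin, 2013) with a Gaussian tail bound.
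- **(T2)** For independent $X_i\ge0$, we have $\mathbb P\big(\sum_i(\mathbb EX_i-X_i)\ge s\big)\le\exp\big(-s^2/(2\sum_i\mathbb EX_i^2)\big)$ (Maurer, 2003).
- **(T3)** If $U$ has a smooth density $e^{-\phi}$ on $\mathbb R$ with $\phi''>0$, then $1/\mathbb E\phi''(U)\le\operatorname{Var}U\le\mathbb E[1/\phi''(U)]$. These are the Cramér–Rao and Brascamp–Lieb (1976) inequalities.
- **(T4)** Convolutions, distribution functions and survival functions of log-concave densities are log-concave (Prékopa, 1973).

**Lemma A.1.** *Under Assumptions 3.1, 3.2 and 4.1,*

$$
\bar r^2\asymp d\|M\|^2,\quad\bar a\asymp v^2\bar r^2,\quad\bar b\asymp d|v|\|M\|,\quad\nu^2\asymp v^2(d+\sigma^2),\quad a\le Cv^2r^2 .
$$

*The ratios $r^2/\bar r^2$, $a/\bar a$, $b/\bar b$ and $\bar r/r$ have bounded moments of each fixed order for large $d$. They are uniformly $1+o(1)$ on an event $\mathcal E$ that depends only on $x$ and satisfies $\mathbb P(\mathcal E^c)=o((nd)^{-j})$ for every fixed $j$. If $\bar m\ge cd\|M\|$, the same holds for $m/\bar m$.*

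*Proof.* We have $cv^2I\preceq\Theta\preceq Cv^2I$, $\|\Xi\|\le C|v|$ and $|\mu^\top\Theta\Sigma M\mu|\le C|v|\sqrt d\|M\|$. Hence $\bar b\le C|v|\sqrt d\|M\|_F$. Assumption 4.1 then forces $\|M\|_F^2\asymp d\|M\|^2$, and the displayed estimates follow.

Write $x=\mu+\Sigma^{1/2}z$. Up to an additive constant, each of $r^2/\bar r^2$, $a/\bar a$, $b/\bar b$ and $m/\bar m$ has the form in (T1). For $b$, this uses $|v|\|\mu\|\le C\sqrt d$. So their moments are bounded. Let $\mathcal E$ be the event that they lie within $(\log n/d)^{1/4}$ of $1$. Then $\mathbb P(\mathcal E^c)\le Ce^{-c\sqrt{d\log n}}$, and $\sqrt{d\log n}\gg\log(nd)$.

Finally, $\Sigma^{1/2}M\Sigma^{1/2}$ has at least $cd$ singular values above $c\|M\|$. A noncentral chi-squared variable stochastically dominates the central one. Thus $r^2/(c\|M\|^2)$ dominates a chi-squared variable with $\lceil cd\rceil$ degrees of freedom, which bounds the moments of $\bar r/r$. ∎

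## Appendix B. Identities for softmax of Gaussian scores

Put $P_j=\sum_ip_i^j$ and $W=\sum_ip_i(g_i-H)^2$. Since $\partial_tp_i=p_i(g_i-H)$, we have $\partial_tH=W$ and $h'=\mathbb EW>0$. For $t>0$, define

$$
\chi=\frac{Q'}{2t},\qquad\Psi=\frac{\chi}{h'},\qquad R=\mathbb E\Big[\sum_ip_i^2(g_i-H)^2-2P_2W\Big].
$$

For $i\neq j$, let $\Lambda_{ij}=(p_i-p_j)/\log(p_i/p_j)$. This logarithmic mean lies between $0$ and $(p_i+p_j)/2\le1/2$.

**Lemma B.1.** *For all $n\ge2$ and $t>0$,*

$$
h=t(1-Q),\qquad h'=1-Q-2t^2\chi,\tag{8}
$$
$$
\chi=\tfrac12\mathbb E\sum_{i\ne j}p_ip_j\Lambda_{ij}(g_i-g_j)^2,\qquad0<\Psi\le\tfrac12,\tag{9}
$$
$$
Q-4\mathbb EP_3\le\chi\le Q,\tag{10}
$$
$$
J'=2th'+2tR+2Q',\tag{11}
$$
$$
|R|\le\mathbb E\sum_{i\ne j}p_ip_j(p_i+p_j)(g_i-g_j)^2\le2h'.\tag{12}
$$

*Proof.* Write $\partial_i=\partial/\partial g_i$. Integration by parts gives $h=\mathbb E\sum_itp_i(1-p_i)$, which proves (8). Symmetrizing $Q'=2\mathbb E\sum_ip_i^2(g_i-H)$ gives the formula in (9). The bound on $\Psi$ follows from $2W=\sum_{i,j}p_ip_j(g_i-g_j)^2$.

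Next, $\partial_iP_2=2t(p_i^2-p_iP_2)$. Therefore

$$
tQ'=\mathbb E\sum_ig_i\partial_iP_2=\mathbb E\sum_i\partial_i^2P_2=2t^2\,\mathbb E[P_2-4P_3+3P_2^2].
$$

Together with $P_2^2\le P_3$, this proves (10).

For (11), use $J'/2=\mathbb E[HW]=\mathbb E\sum_i\partial_i(p_iW)$ and

$$
\partial_iW=2p_i(g_i-H)+tp_i\big((g_i-H)^2-W\big).
$$

For (12), note that $\sum_ip_i^2(g_i-H)^2+P_2W=\sum_{i,j}p_i^2p_j(g_i-g_j)^2$, and symmetrize. ∎

## Appendix C. Derivation of the effective context length

**Proposition C.1.** *Let $n\to\infty$, and let $t=t_n>0$ satisfy $t/L\to\alpha\in[0,\infty]$.*

*(a) If $0<\alpha<\infty$, then $\chi\ge n^{-(1-\alpha^2)^2/(4\alpha^2)-o(1)}$.*

*(b) If $\alpha<1$, then $h'\to1$ and $Q\sim n\,\mathbb E(1+ne^{t^2/2-tg_1})^{-2}$. Each of $Q,\chi,\Psi$ equals $n^{-\kappa(\alpha)+o(1)}$. If $\alpha<1/\sqrt3$, each is asymptotic to $e^{t^2}/n$.*

*(c) If $\alpha\ge1$, then $h\sim L$ and $Q\to1-1/\alpha$. If $\alpha=1$, then $\Psi\to0$. If $\alpha>1$, then*

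$$
\frac{t^3h'}{L}\to\psi'(1-1/\alpha),\qquad\Psi\to\frac1{2\psi'(1-1/\alpha)}.
$$

Throughout the proof, let $X_i=e^{tg_i}$, $S=\sum_iX_i$, $S'=S-X_1$ and $\bar S=ne^{t^2/2}$.

*Proof of (a).* By (9) and symmetry,

$$
\chi=\frac n{2t^2}\,\mathbb E\sum_{j\ge2}p_1p_j(p_1-p_j)\log\frac{p_1}{p_j},
$$

and every summand is nonnegative. If $X_1\in[2S',4S']$, then $p_1\in[2/3,4/5]$ and the sum is at least a positive constant.

By Markov's inequality, $\mathbb P(1\le S'\le2\bar S)\ge\frac12-2^{1-n}$. Given such an $S'$, the condition on $X_1$ places $g_1$ in an interval of length $(\log2)/t$ inside $[0,\log(8\bar S)/t]$. Thus

$$
\chi\ge cn\,t^{-3}\exp\!\big(-\log^2(8\bar S)/(2t^2)\big).
$$

The claim follows because $\log(8\bar S)/t\sim L(1+\alpha^2)/(2\alpha)$. ∎

*Proof of (b).* The truncated variables $X_i\mathbf 1\{g_i\le t+\sqrt L\}$ have mean $(1-o(1))e^{t^2/2}$ and second moment at most $e^{3t^2/2+t\sqrt L}$. By (T2), for fixed $\delta\in(0,1)$ and large $n$,

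$$
\mathbb P\big(S'\le(1-\delta)\bar S\big)\le\exp\!\big(-\delta^2ne^{-t^2/2-t\sqrt L}/8\big)=\exp\!\big(-n^{1-\alpha^2+o(1)}\big).
$$

Put $\hat p=X_1/(X_1+\bar S)$. It follows that

$$
\mathbb EP_j\le(1+o(1))\,n\mathbb E\hat p^{\,j}+o(1/n),\qquad j=2,3.
$$

Jensen's inequality in $S'$ gives $Q\ge n\mathbb E\hat p^2$. Since $Q\ge1/n$, we obtain $Q\sim n\mathbb E\hat p^2$, which is the stated integral formula.

Suppose $\alpha<1/\sqrt3$. Shifting the mean of $g_1$ by $2t$ gives

$$
n\mathbb E\hat p^{\,j}=\frac{e^{t^2}}n\,\mathbb E\frac{\zeta^{j-2}}{(1+\zeta)^j},\qquad\zeta=\frac{e^{tg_1+3t^2/2}}n .
$$

Here $\zeta\to0$ in probability. Bounded convergence yields $Q\sim e^{t^2}/n$ and $\mathbb EP_3=o(Q)$. Hence $\chi\sim Q$ by (10).

Suppose $1/\sqrt3\le\alpha<1$, and put $\varrho=(1+\alpha^2)/(2\alpha^2)\in(1,2]$. Since $\hat p^2\le(X_1/\bar S)^\varrho$,

$$
Q\le(1+o(1))\,n^{1-\varrho}e^{(\varrho^2-\varrho)t^2/2}=n^{-\kappa(\alpha)+o(1)}.
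$$

Part (a) and $\chi\le Q$ give matching bounds for both $Q$ and $\chi$.

In either case, (8) shows that $h'\to1$, so $\Psi\sim\chi$. ∎

*Proof of (c).* The function $h$ is increasing and at most $L$. By (b) and (8), $h((1-\delta)L)\sim(1-\delta)L$ for each fixed $\delta\in(0,1)$. So $h\sim L$, and $Q=1-h/t\to1-1/\alpha$. The derivative estimates take three steps.

*Step 1: an exact representation.* Let $Y=tg+\xi$, where $g$ is standard normal and $\xi$ is an independent standard Gumbel variable. The distribution function of $Y$ is $K(y)=\mathbb E\exp(-e^{tg-y})$. Let $k=K'$ and $V(y)=\operatorname{Var}(g\mid Y=y)$. By (T3), $V\le1$.

The identity $S^{-2}=\int e^{-2y}\exp(-e^{-y}S)\,dy$ gives, for $f\ge0$,

$$
\mathbb E[p_1p_2f(g_1,g_2)]=\int K(y)^{n-2}k(y)^2\,\mathbb E_yf\,dy .
$$

Under $\mathbb E_y$, the two arguments of $f$ are independent, each with the law of $g$ given $Y=y$.

Let $\langle\cdot\rangle$ denote expectation over $y$ with density proportional to $K^{n-2}k^2$. Taking $f=1$ and $f=(g_1-g_2)^2/2$, and then using (8), gives

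$$
h'=(1-Q)\langle V\rangle,\qquad\Psi=\frac{1-\langle V\rangle}{2\langle t^2V\rangle}.\tag{13}
$$

*Step 2: the location of $y$.* By (T4), $k/K$ is nonincreasing and $k/(1-K)$ is nondecreasing. The largest and second largest of $n$ independent copies of $Y$ have densities proportional to $K^{n-1}k$ and $K^{n-2}(1-K)k$. By monotonicity of the likelihood ratios, $y$ lies stochastically between these two order statistics.

Fix $\delta\in(0,1/2)$. With probability tending to one, at least two copies have $g\ge(1-\delta)L$ and $\xi\ge0$. So $\mathbb P(y<(1-\delta)tL)\to0$.

For the upper tail, use $\mathbb Ee^{sY}=e^{s^2t^2/2}\Gamma(1-s)$ with $s=(1-\delta)L/t$, whose limit is less than $1$. For large $n$ and all $z\ge(1+\delta)L$, a union bound gives

$$
\mathbb P(y>tz)\le C_\delta\exp\!\Big(\tfrac{1+(1-\delta)^2}2L^2-(1-\delta)Lz\Big)\le C_\delta e^{-c_\delta Lz}.\tag{14}
$$

The last step uses $(1+(1-\delta)^2)/2<1-\delta^2$. Consequently, $\vartheta:=1-y/t^2$ tends to $1-1/\alpha$ in probability.

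*Step 3: the conditional variance.* Given $Y=y$, the variable $U=tg-y$ has density proportional to

$$
\exp(\vartheta U-e^U-\omega U^2/2),\qquad\omega=t^{-2}\to0 .
$$

Denote its variance by $T(\vartheta,\omega)$, so that $t^2V=T$. By dominated convergence, $T$ is continuous on $(0,\infty)\times[0,1]$. Moreover, $T(\vartheta,0)=\psi'(\vartheta)$, the variance of the logarithm of a Gamma variable.

For $\vartheta\ge2$, (T3) gives $T\le\mathbb Ee^{-U}$. This expectation decreases in $\vartheta$ and is bounded at $\vartheta=2$, uniformly in $\omega\in[0,1]$. So $T$ is bounded on $[\vartheta_1,\infty)\times[0,1]$ for every $\vartheta_1>0$.

If $\alpha>1$, choose $\vartheta_1,\delta>0$ such that $(1-\vartheta_1)\alpha>1+\delta$. By (14) and $V\le1$, the event $\{\vartheta<\vartheta_1\}$ contributes at most $C_\delta t^2e^{-c_\delta(1-\vartheta_1)Lt}=o(1)$ to $\langle t^2V\rangle$. Bounded convergence on its complement gives $\langle t^2V\rangle\to\psi'(1-1/\alpha)$. Now apply (13), with $1-Q=h/t\sim L/t$.

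If $\alpha=1$, then $(\vartheta,\omega)\to(0,0)$ in probability. In this limit the normalizing constant $I$ of the density diverges, by Fatou's lemma. So $\mathbb Ee^U\le\Gamma(1+\vartheta)/I\to0$, and (T3) gives $T\ge1/(\omega+\mathbb Ee^U)\to\infty$. Hence $\langle t^2V\rangle\to\infty$, and $\Psi\to0$ by (13). ∎

Every sequence $t_n/L$ has a subsequence that converges in $[0,\infty]$. We can therefore prove a bound uniformly in $t$ by checking it along the sequences of Proposition C.1.

**Lemma C.2.** *Fix $\delta\in(0,1)$. For all large $n$ and all $t>0$,*

$$
\frac{1-\delta}{N((1-\delta)t)}\le\Psi(t)\le\frac{1+\delta}{N((1+\delta)t)},\tag{15}
$$
$$
n^{-1}\le(1+t)^3h'(t)\le n,\tag{16}
$$
$$
|R|\le C\chi\log n,\qquad\operatorname{Var}H\le CQ\log n.\tag{17}
$$

*Proof.* For (15), suppose $t/L\to\alpha$. There are three cases.

- If $\alpha<1/\sqrt3$ or $\alpha>1$, then $\Psi(t)N(t)\to1$, and monotonicity of $N$ suffices.
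- If $1/\sqrt3\le\alpha<1$, compare exponents of $n$, using $\kappa((1+\delta)\alpha)<\kappa(\alpha)<\kappa((1-\delta)\alpha)$.
- If $\alpha=1$, the lower bound follows from $\Psi\ge\chi\ge n^{-o(1)}$. The upper bound holds because $\Psi\to0$ while $N((1+\delta)t)$ stays bounded.

For the remaining bounds, Proposition C.1 gives $\chi\ge1/(2n)$ on $(0,2L]$, since the exponent in part (a) is at most $9/16$ on $[1/\sqrt3,2]$. So $1/n\le2\chi\le h'\le1$ on $(0,2L]$. On $[2L,\infty)$, the proposition gives $h'\asymp L/t^3$ and $\Psi\ge c$. This proves (16). With (12), it also proves the bound on $R$ for $t\ge2L$.

Now let $t\le2L$ and $\Delta=t|g_i-g_j|$. Then

$$
p_i+p_j=\Lambda_{ij}\,\Delta\coth(\Delta/2)\le\Lambda_{ij}(2+\Delta).
$$

By (9), the pairs with $|g_i-g_j|\le4L$ contribute at most $C\chi\log n$ to the sum in (12). The other pairs contribute at most

$$
n^2\,\mathbb E\big[(g_1-g_2)^2;\ |g_1-g_2|>4L\big]=o(1/n)=o(\chi).
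$$

This completes the bound on $R$.

Finally, (8) and (11) give

$$
(\operatorname{Var}H)'=2tQh'+2tR+2Q'\le2tQ+CQ'\log n .
$$

At $t=0$, both $\operatorname{Var}H$ and $Q$ equal $1/n$. Since $Q$ is increasing, integration gives $\operatorname{Var}H\le(t^2+C\log n)Q$, which suffices for $t\le2L$. For $t\ge2L$, use $Q\ge1-L/t\ge1/2$ and $H^2\le\max_ig_i^2$. ∎

## Appendix D. Proof of Theorem 4.2

**Part (i).** Condition on $(x,w)$, and note that $r>0$ almost surely. The variables $g_i=(x_i-\mu)^\top Mx/r$ are independent and standard normal. The weights in (3) are proportional to $e^{tg_i}$. Gaussian regression gives

$$
u^\top x_i+vy_i=\theta^\top\mu+\rho g_i+e_i,\qquad\rho=\theta^\top\Sigma Mx/r .
$$

The $e_i$ are independent centered Gaussian variables, independent of $g$, with variance $\theta^\top\Sigma\theta+v^2\sigma^2-\rho^2$. Thus

$$
\mathcal G-\sigma^2=\mathbb E(\theta^\top\mu+\rho H-w^\top x)^2+\mathbb E_x\big[(\nu^2-a/r^2)Q(t)\big].\tag{18}
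$$

Expanding the square and averaging over $w$ gives (4).

**Part (ii).** Define the seminorm-valued quantity

$$
\mathcal B(f)=\big\|\theta^\top\mu-w^\top x+f(x)\,\theta^\top\Sigma Mx\big\|_{L^2}.
$$

For the constant $\gamma$, we have $\mathcal B(\gamma)^2=\bar a\gamma^2-2\bar b\gamma+c_0$. By (8) and (18),

$$
\mathcal G-\sigma^2=\mathcal B\big((1-Q(t))/\tau\big)^2+\nu^2q+\mathbb E_x\big[(a/r^2)(\operatorname{Var}H-Q)\big].
$$

Put $\delta=\sqrt{\log n/d}$. Lemma A.1 gives $a/r^2\le C\nu^2/d$. By (17), the last term is therefore $O(\delta^2\nu^2q)$.

Next, $|Q-q|\le q(1-Q)+Q(1-q)$ and $1-Q(t)\le L/t$. Hence

$$
t\,|Q(t)-q|\le Lq+L\,Q(t)\,r\,\mathbb E[1/r].
$$

Splitting over $\mathcal E$ and $\mathcal E^c$, and using $q\ge1/n$, gives $\mathbb E[r^2Q(t)^2]\le C\bar r^2q$. Since $\mathbb E[1/r]\le C/\bar r$, we obtain $\mathbb E[t^2(Q(t)-q)^2]\le CL^2q$. By the triangle inequality,

$$
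\big|\mathcal B\big((1-Q(t))/\tau\big)-\mathcal B(\gamma)\big|\le\Big(\mathbb E\big[(a/r^2)\,t^2(Q(t)-q)^2\big]\Big)^{1/2}\le C\delta\nu\sqrt q .
$$

The two squares thus differ by at most $C\delta(\mathcal B(\gamma)^2+\nu^2q)$, which proves (5).

**Part (iii).** Put $\bar t=\bar r/\tau$. On $\mathcal E$, we have $t/\bar t\to1$ uniformly, so Proposition C.1 applies uniformly there. At $\alpha=1$, the exponent follows from $n^{-o(1)}\le\chi\le Q\le1$. The event $\mathcal E^c$ contributes $o(1/n)$ both to $q$ and to the stated integral.

If $\alpha<1/\sqrt3$ and $\log n=o(\sqrt d)$, then $\bar t^2=o(\sqrt d)$. The Gaussian tail bound (T1) for $r^2/\bar r^2$ then gives $\mathbb E[e^{t^2-\bar t^2};\mathcal E]\to1$. Hence $q\sim e^{\bar t^2}/n$. ∎

## Appendix E. Proof of Theorem 4.3

Let $F(\tau)$ be the right side of (6). It is continuous, nonincreasing, and bounded between positive numbers. So it has a unique fixed point $\tau_*$.

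**The exact derivative.** Put $\beta=1/\tau$. The functions $h'$, $\chi$ and $R$ are bounded by Lemma B.1, so we may differentiate (4) under the expectation. Using (11),

$$
\frac12\frac{d\mathcal G}{d\beta}=\mathbb E_x\big[\beta a(h'+R+\chi)+\beta\nu^2r^2\chi-bh'\big],\qquad t=\beta r .
$$

By Lemma A.1 and (17), for every $x$ and $\tau$,

$$
a\,|R+\chi|\le C\,\frac{\log n}d\,\nu^2r^2\chi .
$$

Let $\tilde{\mathbb E}$ denote expectation over $x$ after reweighting by $h'(\beta r)/\mathbb Eh'(\beta r)$. Provided $\tilde{\mathbb E}b>0$, the derivative has the sign of $\Phi(\tau)-\tau$, where, uniformly in $\tau$,

$$
\Phi(\tau)=\frac{\tilde{\mathbb E}a+(1+o(1))\,\nu^2\,\tilde{\mathbb E}[r^2\Psi(r/\tau)]}{\tilde{\mathbb E}b}.
$$

**Removing the query.** Markov's inequality gives $\mathbb P(r\le2\bar r)\ge3/4$. By (16), the reweighting factor is at most

$$
\frac43n^2\Big(\frac{1+2\beta\bar r}{1+\beta r}\Big)^3\le Cn^2(1+\bar r/r)^3 .
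$$

This bound does not depend on $\tau$. Hölder's inequality and Lemma A.1 give

$$
\tilde{\mathbb E}[\,|f|;\mathcal E^c]=o(1/n)\qquad\text{for }f\in\{1,\ a/\bar a,\ b/\bar b,\ r^2/\bar r^2\}.
$$

Thus $\tilde{\mathbb E}a\sim\bar a$ and $\tilde{\mathbb E}b\sim\bar b>0$, uniformly in $\tau$.

Since $\Psi\le1/2$, the event $\mathcal E^c$ contributes $o(\bar r^2/n)$ to $\tilde{\mathbb E}[r^2\Psi]$. This is negligible compared with $\bar r^2/N$, because $N\le n$. On $\mathcal E$, apply (15) with $\delta$ small compared with $\varepsilon$, and use the monotonicity of $N$. For large $d$ and all $\tau>0$, we obtain

$$
\frac{F((1+\varepsilon)\tau)}{1+\varepsilon}<\Phi(\tau)<(1+\varepsilon)\,F\Big(\frac\tau{1+\varepsilon}\Big).
$$

**The sign.** If $\tau\ge(1+\varepsilon)\tau_*$, then $\Phi(\tau)<(1+\varepsilon)F(\tau_*)\le\tau$. So $d\mathcal G/d\beta<0$, and $\mathcal G$ is strictly increasing in $\tau$.

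If $\tau\le\tau_*/(1+\varepsilon)$, then $\Phi(\tau)>F(\tau_*)/(1+\varepsilon)\ge\tau$. So $\mathcal G$ is strictly decreasing in $\tau$.

By continuity, the minimum is attained, and only in $[\tau_*/(1+\varepsilon),(1+\varepsilon)\tau_*]$. ∎

## Appendix F. Proof of Theorem 4.4

Keep the notation of Appendix D, and let $S=\sum_{i\le n}e^{tg_i}$. Put

$$
\lambda=\frac mr,\qquad s=\frac m{\tau\log n},\qquad\Pi=\frac S{S+e^{t\lambda}},\qquad\tilde p_i=\Pi p_i .
$$

Thus $e^{t\lambda}=n^s$, and $\Pi$ is the total attention paid to the labelled examples. The prediction is

$$
\hat y=\Pi\,\theta^\top\mu+\rho\,\Pi H+\sum_i\tilde p_ie_i+(1-\Pi)u^\top x .
$$

All estimates below are uniform in $\tau$.

**Reduction to one term.** By Lemma A.1, $\mathbb E\hat y^2\le C(v^2\log n+\nu^2)=O(|v|)$.

Now consider $\mathbb E[y\hat y]$, and note that $\Pi$ depends only on $(x,g)$, which is independent of $w$. After averaging over $w$, the first and last terms of $\hat y$ contribute $\mathbb E[\Pi\,x^\top\Xi\mu]$ and $\mathbb E[(1-\Pi)(\mu_w^\top x)(u^\top x)]$. Both are $O(|v|)$. The third term contributes zero.

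For the second term, $\mathbb E_w[\rho\,w^\top x]=b/r+O(v^2)$. Since $v^2L=O(|v|)$, we conclude that

$$
\mathcal G_0-\mathcal G_{\rm self}(\tau)=2\,\mathbb E_x\big[(b/r)\,\mathbb E_g(\Pi H)\big]+O(|v|).
$$

The event $\mathcal E^c$ contributes $o(|v|)$, because $|\mathbb E_g(\Pi H)|\le CL$. On $\mathcal E$, we have $\lambda\asymp\sqrt d$, and integration by parts gives

$$
f:=\frac{\lambda\,\mathbb E_g(\Pi H)}{\log n}=s\,\mathbb E_g\sum_{i\le n}\tilde p_i(1-\tilde p_i)\in[0,\ s\,\mathbb E_g\Pi].
$$

Since $\bar b/\bar m\asymp|v|$, the normalized gain satisfies

$$
\mathcal D(\tau):=\frac{\bar m\,(\mathcal G_0-\mathcal G_{\rm self}(\tau))}{2\bar b\log n}=(1+o(1))\,\mathbb E[f;\mathcal E]+o(1).\tag{19}
$$

Fix $\delta\in(0,1)$ and work on $\mathcal E$.

**The range $s\le1-\delta$.** With probability tending to one, at least $n/3$ of the $g_i$ are positive. Then $S\ge n/3$, so $\mathbb E_g\Pi\to1$. Also, $t\le(\log n)/\lambda=o(L)$, so $\mathbb E_g\sum_i\tilde p_i^2\le Q(t)\to0$. Hence $f=(1-o(1))s$.

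**The range $s\ge1+\delta$.** We show that $f=o(1)$.

First suppose $t\le\lambda$. From $\Pi\le Se^{-t\lambda}$, we get $f\le s\,n^{1-s(1-t/(2\lambda))}$. For $s\le4$, we have $t/\lambda=s\log n/\lambda^2=o(1)$, so this bound tends to zero. For $s\ge4$, it is at most $s\,n^{-s/4}$, which tends to zero uniformly.

Now suppose $t>\lambda$. Then

$$
\Pi\le(Se^{-t\lambda})^{\lambda/t}\le\sum_ie^{\lambda g_i-\lambda^2},
$$

so $\mathbb E_g\Pi\le ne^{-\lambda^2/2}$. By Cauchy–Schwarz, $f\le C\lambda\sqrt n\,e^{-\lambda^2/4}$. This tends to zero because $\log n=o(\lambda^2)$.

**Locating the maximum.** Put $\bar s=\bar m/(\tau\log n)$, so that $s\sim\bar s$ on $\mathcal E$. For each fixed $\varepsilon\in(0,1)$, equation (19) gives:

- $\mathcal D=\bar s+o(1)$ when $\bar s\le1-\varepsilon$;
- $\mathcal D\le1+\varepsilon+o(1)$ when $\bar s\le1+\varepsilon$;
- $\mathcal D=o(1)$ when $\bar s\ge1+\varepsilon$.

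The first statement, applied with $\varepsilon/2$, shows that $\mathcal D\to1-\varepsilon/2$ at $\bar s=1-\varepsilon/2$. The continuous function $\mathcal D$ therefore attains its maximum, and does so only where $|\bar s-1|<\varepsilon$. Since $\varepsilon$ is arbitrary, every maximizer has $\bar s\to1$, and $\max\mathcal D\to1$. These are the two claims of the theorem. ∎
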